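# Inconsistency of bandwidth-based importance rankings in a categorical varying-coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validated bandwidths of categorical covariates are often read as measures of importance, a smaller bandwidth indicating a more influential covariate. Existing theory separates relevant from irrelevant covariates but does not compare the relevant ones. We make this comparison for the varying-coefficient model with the Aitchison–Aitken kernel and fixed numbers of regressors and covariates. Under moment conditions, the usual identification condition and a generic rank condition, one independent irrelevant covariate makes the ranking inconsistent: every ordering of the relevant covariates keeps positive probability as the sample grows. With homoskedastic errors, two relevant covariates and one unbalanced binary irrelevant covariate, both orders have asymptotic probability above 0.1, whatever the effect sizes. When all covariates are relevant, the rescaled bandwidths converge. However, if the regressors have the same second moments in all groups, an arbitrarily weak covariate can generically impose any ordering on the others. A similar result holds for marginal likelihood tuning. The largest bandwidth remains informative: in balanced designs with $r$ covariates, all relevant, it identifies the least important one up to the sharp factor $r-1$.

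*Key words and phrases.* Automatic relevance determination, cross-validation, discrete kernel, variable importance, varying-coefficient regression.

## 1. Introduction

The effects of risk factors on health outcomes commonly differ across demographic groups, and investigators want to know which demographic variables account for the differences. The categorical varying-coefficient model of Li, Ouyang and Racine (2013) seems to answer this at no extra cost. It gives each demographic covariate a bandwidth between zero and one, chosen by cross-validation. Zero keeps the categories apart and one pools them, so it is natural to rank the covariates by their bandwidths. Gao et al. (2017) make this comparison one of the three aims of their study of body mass index (BMI), and conclude from it that ethnicity and sex matter more than age. Gaussian process length-scales are used in the same way, under the name of automatic relevance determination [Neal (1996)].

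The theory behind this practice concerns relevance. Hall, Li and Racine (2007) showed that cross-validation can smooth out irrelevant regressors; see also Selk (2022). For purely categorical covariates, Ouyang, Li and Racine (2009) and Li, Ouyang and Racine (2013) proved that the bandwidths of relevant covariates tend to zero, while those of irrelevant covariates equal one with positive probability. Parmeter, Zheng and McCann (2009) compared bandwidths with significance tests by simulation.

These results do not say in which order the relevant bandwidths appear. For continuous inputs, examples show that length-scales confound relevance with nonlinearity [Paananen et al. (2019)]. That objection does not apply to binary covariates, and one might still expect a large enough difference in effects to be detected in a large enough sample.

We address three questions: (1) what the bandwidths converge to; (2) whether their order is a consistent ranking; and (3) what information about importance they carry. We work with fixed dimensions, under the moment, independence, identification and rank conditions of Appendix A.

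The main result, Theorem 2.2, answers the second question. As soon as an irrelevant covariate is present, *every* ordering of the relevant covariates has probability bounded away from zero. This holds for every coefficient function satisfying the assumptions, so the ranking is inconsistent however importance is defined. Theorem 2.3 gives explicit error probabilities for two classes of homoskedastic models, and they do not involve the effect sizes.

The cause is that the bandwidths of strong covariates are partly tuned to offset the smoothing of the weakest one. When the weakest covariate is irrelevant, they are tuned to noise. When it is relevant but weak, it can determine the order of all the others. Theorems 2.4 and 2.5 prove this, under further conditions stated there, for cross-validation and for marginal likelihood.

Section 2 reviews the model and states the results. Section 3 works through an example, and Section 4 discusses the implications. Assumptions and proofs are collected in Appendices A and B.

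## 2. Methodology

### 2.1. Brief review: The model and its bandwidths

We observe $N$ independent copies of $(X,Z,Y)$, where

$$Y=X^\top\beta_0(Z)+\varepsilon. \tag{2.1}$$

Here $X\in\mathbb R^p$ contains the regressors and $Z\in\mathcal D=\prod_{s=1}^r\{0,\dots,c_s-1\}$ the covariates. There are $m=|\mathcal D|$ cells. The case $X=1$ is nonparametric regression on categorical variables.

We write $Z=(\bar Z,\tilde Z)$, where the first $\bar r$ covariates are relevant and the remaining $\tilde r=r-\bar r$ are irrelevant. As in Gao et al. (2017), $\tilde Z$ does not enter $\beta_0$ and is independent of the other variables. Its probability function is denoted by $q$.

For $\Theta=(\theta_1,\dots,\theta_r)\in[0,1]^r$, the kernel of Aitchison and Aitken (1976) is $K_\Theta(z,z')=\prod_s\theta_s^{1(z_s\ne z_s')}$, with $0^0=1$. The estimator is

$$\hat\beta_\Theta(z)=\Big[\sum_iK_\Theta(z,Z_i)X_iX_i^\top\Big]^{-1}\sum_iK_\Theta(z,Z_i)X_iY_i .$$

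Let $\hat\Theta$ be any measurable global minimizer of

$$CV(\Theta)=\frac1N\sum_i\{Y_i-X_i^\top\hat\beta_{\Theta,-i}(Z_i)\}^2,$$

where $\hat\beta_{\Theta,-i}$ omits observation $i$. We partition $\Theta=(\theta,\lambda)$ conformably with $Z$. The rates of Li, Ouyang and Racine (2013) are $\hat\theta=O_P(N^{-1})$ when $\tilde r=0$ and $\hat\theta=O_P(N^{-1/2})$ otherwise.

Put $A(z)=E[XX^\top1(Z=z)]$ and $\Omega(z)=E[\varepsilon^2XX^\top1(Z=z)]$. For functions $f,h:\mathcal D\to\mathbb R^p$, let $\langle f,h\rangle=\sum_zf(z)^\top A(z)h(z)$, with norm $\|\cdot\|$. Write $z'\sim_sz$ if the two cells differ in coordinate $s$ only, and define

$$L_sf(z)=A(z)^{-1}\sum_{z'\sim_sz}A(z')\{f(z)-f(z')\},$$

$$v_s=\sum_z\sum_{z'\sim_sz}\operatorname{tr}\{A(z)^{-1}A(z')A(z)^{-1}\Omega(z)\}>0 .$$

To first order, smoothing covariate $s$ creates the bias $-\theta_sb_s$, where $b_s=L_s\beta_0$, and reduces the variance by $2\theta_sv_s/N$. Let $G=(\langle b_s,b_{s'}\rangle)_{s,s'\le\bar r}$ and $Bu=\sum_{s\le \bar r}u_sb_s$. Assumption 3 says that $G$ is positive definite, which is true for almost every $\beta_0$. Then

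$$t(g)=\operatorname*{argmin}_{t\ge0}\,\{t^\top Gt-2g^\top t\},\qquad g\in\mathbb R^{\bar r}, \tag{2.2}$$

is well defined, continuous and positively homogeneous.

### 2.2. Limits of the bandwidths

Smoothing over the irrelevant covariates is described by the stochastic matrix

$$T_\lambda(y,y')=\frac{K_\lambda(y,y')q(y')}{\sum_{y''}K_\lambda(y,y'')q(y'')},$$

which acts on the second argument of a function of $z=(\bar z,y)$. Let $\xi(z)$, $z\in\mathcal D$, be independent $N(0,A(z)^{-1}\Omega(z)A(z)^{-1})$ vectors. Let $\bar A$ and $\bar\Omega$ be the analogues of $A$ and $\Omega$ for $\bar Z$, and put $\tau=\sum_{\bar z}\operatorname{tr}\{\bar A(\bar z)^{-1}\bar\Omega(\bar z)\}$. Define

$$\mathcal C(u,\lambda)=\|Bu+(I-T_\lambda)\xi\|^2+2\tau\operatorname{tr}T_\lambda,\qquad u\ge0,\ \lambda\in[0,1]^{\tilde r}. \tag{2.3}$$

**Theorem 2.1.** *Let Assumptions 1–3 hold.*

1. *If $\tilde r=0$, then $N\hat\Theta\to_Pt^*:=t(v)$. Moreover, $\Pr(\hat\theta_s=0)\to1$ whenever $(Gt^*-v)_s>0$.*
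2. *If $\tilde r=1$, then $\mathcal C$ almost surely has a unique minimizer $(u^*,\lambda^*)$, and*
$$\big(\sqrt N\hat\theta,\ \hat\lambda,\ \sqrt N(\hat\beta_{\hat\Theta}-\beta_0)\big)\to_D\big(u^*,\ \lambda^*,\ T_{\lambda^*}\xi-Bu^*\big).$$

The first part is preparatory. Quadratic expansions of this kind go back to Hall (1981) and underlie the rates of Ouyang, Li and Racine (2009). The second part gives, for one irrelevant covariate, the limit law of the unpenalized estimator, which Gao et al. (2017) describe as unknown.

### 2.3. Rankings in the presence of irrelevant covariates

Write $\operatorname{supp}w=\{s:w_s>0\}$. A covariate outside $\operatorname{supp}\hat\theta$ has bandwidth exactly zero, and is therefore ranked above every covariate inside it.

**Theorem 2.2.** *Let Assumptions 1–3 hold with $\bar r\ge2$ and $\tilde r\ge1$.*

1. *For every probability vector $w\in\mathbb R^{\bar r}$ and every open neighborhood $\mathcal W$ of $w$,*
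$$\liminf_{N\to\infty}\Pr\big(\operatorname{supp}\hat\theta=\operatorname{supp}w,\ \hat\theta/|\hat\theta|_1\in\mathcal W\big)>0 .$$
*In particular, each of the $\bar r!$ strict orderings of $\hat\theta_1,\dots,\hat\theta_{\bar r}$ has probability bounded away from zero for large $N$.*
2. *Suppose that $q$ is not uniform. For every nonempty $J\subseteq\{1,\dots,\bar r\}$, we have $\liminf_N\Pr(\operatorname{supp}\hat\theta=J)\ge\alpha_J>0$, where $\alpha_J$ depends on $\beta_0$ only through the directions $b_s/\|b_s\|$.*

For additive effects $\beta_0=\sum_sa_sf_s(z_s)$, we have $b_s=a_sL_sf_s$. The bound in part 2 is then the same for all $a_1,\dots,a_{\bar r}>0$, so increasing the gap between two effects does not remove the error.

**Remark 2.1.** Deleting the covariates whose bandwidth equals one and cross-validating again does not help. The criterion of the reduced model is the original criterion with those bandwidths fixed at one, so its minimizers are also minimizers of the original criterion.

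The next theorem shows that these probabilities can be substantial. Let $D=p\prod_{s\le\bar r}c_s$ be the number of coefficients in the model without irrelevant covariates.

**Theorem 2.3.** *Let the conditions of Theorem 2.2 hold, and let $E[\varepsilon^2\mid X,Z]=\sigma^2$.*

1. *Suppose that there is one irrelevant covariate, which is binary and not uniform. Put $\alpha=\frac14\Pr(\chi^2_D>D)$. Then $\alpha\ge 3/(4e^2)>0.1$, and the probability of any given strict ordering has upper limit at most $1-\alpha$. If $\bar r=2$, then*
$$\liminf_N\Pr(\hat\theta_1=0<\hat\theta_2)\ge\alpha,\qquad\liminf_N\Pr(\hat\theta_2=0<\hat\theta_1)\ge\alpha .$$
2. *Suppose that the irrelevant covariates are mutually independent, that none is uniform, and that $G$ is diagonal. For every $J\subseteq\{1,\dots,\bar r\}$,*
$$\liminf_N\Pr(\operatorname{supp}\hat\theta=J)\ge(1-2^{-\tilde r})2^{-\bar r}-\delta_D,$$
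*where $\delta_D$ depends only on $(D,\bar r,q)$ and tends to zero as $D\to\infty$ with $\bar r$ and $q$ fixed.*

The matrix $G$ is diagonal, for example, when the effects are additive and $\bar A(\bar z)$ is constant. Part 2 says that, with many regressors and outside an event of probability about $2^{-\tilde r}$, the zero bandwidths are assigned as if by fair coin tosses. The asymptotic probability of the correct strict ordering is then at most $2^{-\tilde r}+2^{1-\bar r}+2^{\bar r}\delta_D$. This can be made arbitrarily small by taking first $\bar r$ and $\tilde r$, and then $p$, large.

### 2.4. Rankings in the presence of a weak covariate

When all covariates are relevant, Theorem 2.1 gives a deterministic limit. We now show that this limit can be governed by a covariate with almost no effect. No independence between covariates is assumed here.

Let $\pi(z)=\Pr(Z=z)$. We call the design *balanced* if $\pi$ is uniform, all $c_s$ equal a common $c$, and both $E[XX^\top\mid Z]$ and $E[\varepsilon^2\mid X,Z]$ are constant.

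**Theorem 2.4.** *Let Assumption 1 hold with $r\ge3$ and $E[XX^\top\mid Z]$ constant. Let $\beta^\circ$ be a coefficient function that does not depend on $z_r$. Suppose that either*

*(a) the map $k\mapsto(\langle L_s\beta^\circ,L_rk\rangle)_{s<r}$ is onto $\mathbb R^{r-1}$, or*

*(b) the design is balanced and $L_1\beta^\circ,\dots,L_{r-1}\beta^\circ$ are linearly independent.*

*Then, for every probability vector $w\in\mathbb R^{r-1}$ with positive entries, there is a function $k$ with the following property. For all small $\delta>0$, the model with $\beta_0=\beta^\circ+\delta k$ satisfies Assumptions 2 and 3 with $\bar r=r$, and its limit $t^*$ satisfies*

$$\frac{(t_1^*,\dots,t^*_{r-1})}{t_1^*+\dots+t^*_{r-1}}\to w\qquad\text{as }\delta\to0 .$$

*Condition (a) holds for Lebesgue-almost every pair $(\pi,\beta^\circ)$.*

Thus an arbitrarily small change of the coefficients makes any prescribed ordering of the first $r-1$ bandwidths occur with probability tending to one. Any measure of importance that is continuous in the coefficients hardly moves under this change. Since $t^*$ is continuous wherever $G$ is positive definite, each ordering occurs on an open set of models.

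Marginal likelihood has the same defect. Give the $p$ coordinates of the coefficient function independent centered Gaussian priors with covariance $aK_\Theta$. Use a Gaussian working likelihood with a fixed variance, and let $(\hat a,\hat\Theta^{ML})$ maximize the marginal likelihood over $[0,\infty)\times[0,1]^r$.

For $U\subseteq\{1,\dots,r\}$, let $f_U$ be the component of $f$ in the unweighted analysis-of-variance decomposition. It depends only on $z_U$ and sums to zero over each $z_s$ with $s\in U$.

**Theorem 2.5.** *Let Assumption 1 hold with $c_r=\max_sc_s$. Let $\beta^\circ$ not depend on $z_r$, and let $\beta_U^\circ\ne0$ for every $U\subseteq\{1,\dots,r-1\}$. For every $\theta^\circ\in(0,1)^{r-1}$ there is a function $k$ such that, for every $\delta\in(0,1)$, the model with $\beta_0=\beta^\circ+\delta k$ has*

$$(\hat\theta_1^{ML},\dots,\hat\theta^{ML}_{r-1})\to_P\theta^\circ .$$

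### 2.5. The largest bandwidth

One end of the ranking is informative. Let

$$V_s=\min\{\|\beta_0-f\|^2: f\text{ does not depend on }z_s\}$$

be the increase in mean squared prediction error caused by dropping covariate $s$. For $X=1$ and independent covariates, this is the unnormalized total effect index of Homma and Saltelli (1996).

**Theorem 2.6.** *Let Assumptions 1–3 hold with $\bar r=r\ge2$ and $E[XX^\top\mid Z]$ constant. If $t_j^*=\max_st_s^*$, then*

$$V_j\le C\min_sV_s,$$

*where $C$ depends on the law of $(X,Z,\varepsilon)$ but not on $\beta_0$. In a balanced design, the smallest valid constant is $C=r-1$.*

In particular, when a balanced design has just two covariates, both relevant, and $V_1\neq V_2$, the bandwidths rank them correctly.

## 3. An explicit example

Let $X=1$, let $x_1,x_2$ be independent uniform signs, and let

$$Y=a_1x_1+a_2x_2+\varepsilon,\qquad a_1a_2\ne0,$$

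with an independent error of variance $\sigma^2$. If only $x_1$ and $x_2$ are used, Theorem 2.1 gives $N\hat\Theta\to_P\sigma^2(a_1^{-2},a_2^{-2})$. This is the behavior that the usual interpretation presumes.

Now include an independent Bernoulli$(0.3)$ covariate. By Theorem 2.3, the event $\hat\theta_2=0<\hat\theta_1$ has asymptotic probability above 0.1, even if $a_1=10^6a_2$.

Alternatively, include a third independent uniform sign $x_3$, and add $\delta x_2x_3$ to the regression function. The criterion in (2.2), with $g=v$, becomes

$$4\{a_1^2t_1^2+a_2^2t_2^2+\delta^2(t_2+t_3)^2\}-16\sigma^2(t_1+t_2+t_3).$$

Hence $t^*=2\sigma^2(a_1^{-2},0,\delta^{-2})$ for every $\delta\ne0$. The second covariate is always ranked first, and the limit does not involve $a_2$ at all. Since $V_1=a_1^2$ and $V_2=a_2^2+\delta^2$, no function of $t^*$ can recover the order of $V_1$ and $V_2$ throughout this family. Adding $\delta x_1x_3$ instead gives $t^*=2\sigma^2(0,a_2^{-2},\delta^{-2})$, with the opposite order.

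## 4. Conclusions with discussions

Cross-validated bandwidths solve a joint prediction problem, and the bandwidth of one covariate depends strongly on how the others are smoothed. Under our assumptions, (1) the rescaled bandwidths have the limits in Theorem 2.1; (2) their order remains random in the presence of an irrelevant covariate, and can be dictated by a weak one; and (3) in the setting of Theorem 2.6, the largest bandwidth points to a nearly least important covariate.

Gao et al. (2017) report bandwidths 0.0703, 0.1158 and 0.1979 for ethnicity, sex and age. Our results do not show that their substantive conclusion is false, and we have not reanalyzed their data. That conclusion concerns the largest bandwidth, which is the position covered by Theorem 2.6. However, the theorem loses a factor of two even in a balanced design with three covariates, and their cell frequencies range from 0.1% to 17.9%.

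The same criterion does provide a consistent ranking if it is used differently. Let $e_s$ be the $s$th unit vector. Smoothing with $\Theta=e_s$ is the orthogonal projection onto functions free of $z_s$. Lemma B.1 therefore gives $CV(e_s)-CV(0)\to_PV_s$ under Assumption 1 alone. This is a leave-one-covariate-out comparison in the sense of Lei et al. (2018).

We have not treated ordered kernels, continuous covariates, or dimensions that grow with $N$.

## Appendix A: Assumptions

**Assumption 1.** The observations are i.i.d., and $p$, $r$ and $c_s\ge2$ are fixed. Moreover, $E[\varepsilon\mid X,Z]=0$, $E|X|^4+E[\varepsilon^2|X|^2]<\infty$, and all $A(z)$ and $\Omega(z)$ are positive definite.

Define $M_\Theta(z)=\sum_{z'}K_\Theta(z,z')A(z')$ and the population smoother

$$S_\Theta f(z)=M_\Theta(z)^{-1}\sum_{z'}K_\Theta(z,z')A(z')f(z').$$

Since $M_\Theta(z)\succeq A(z)$, it is smooth in $(\Theta,A)$ on the whole cube. Also, $S_\Theta=I-\sum_s\theta_sL_s+O(|\Theta|^2)$.

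**Assumption 2.** The function $\beta_0$ depends only on $\bar z$, and $\tilde Z$, if present, is independent of $(X,\bar Z,\varepsilon)$. The equality $S_{(\theta,0)}\beta_0=\beta_0$ holds only for $\theta=0$.

**Assumption 3.** The functions $b_1,\dots,b_{\bar r}$ are linearly independent.

Assumption 2 is the independence and identification condition of Li, Ouyang and Racine (2013) and Gao et al. (2017). It gives $A=\bar A\otimes q$, meaning $A(\bar z,y)=\bar A(\bar z)q(y)$. Hence $S_\Theta=\bar S_\theta\otimes T_\lambda$, where $\bar S_\theta$ is the smoother for $\bar Z$.

Assumption 3 holds for almost every function $\beta_0$ of $\bar z$. To see this, take a nonzero function supported on one cell $\bar z^\circ$. At a cell $\bar z\sim_s\bar z^\circ$, only $b_s$ is nonzero. Thus $\det G$ is a nonzero polynomial in $\beta_0$.

If $E[XX^\top\mid Z]$ is constant, identification follows from Assumption 3. Indeed,

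$$\sum_{z,z'}K_\Theta(z,z')\pi(z)\pi(z')f(z)^\top\{f(z)-f(z')\}=\frac12\sum_{z,z'}K_\Theta(z,z')\pi(z)\pi(z')|f(z)-f(z')|^2. \tag{A.1}$$

The left side vanishes when $S_\Theta f=f$. In that case $f$ is free of every $z_s$ with $\theta_s>0$. The same argument applies to $T_\lambda$.

## Appendix B: Proofs

### B.1. Two lemmas

Let $\hat A$ be the sample version of $A$, and let $\hat M_\Theta$, $\hat S_\Theta$ and $\|\cdot\|_{\hat A}$ be built from it. Let $\hat\beta$ be the cellwise least squares estimator, so that $\hat\beta_\Theta=\hat S_\Theta\hat\beta$. Put $d(\Theta)=\sum_z\operatorname{tr}\{M_\Theta(z)^{-1}\Omega(z)\}$. Then $\partial_sd(0)=-v_s$, and under Assumption 2, $d(0,\lambda)=\tau\operatorname{tr}T_\lambda$.

**Lemma B.1.** *Under Assumption 1, with probability tending to one, $N\,CV(\Theta)$ equals a term free of $\Theta$ plus*

$$F_N(\Theta)=N\|(I-\hat S_\Theta)\hat\beta\|_{\hat A}^2+P_N(\Theta).$$

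*Here $P_N\ge0$, and $P_N$ converges in probability in $C^2([0,1]^r)$ to a deterministic function $P$. At every $\Theta$ with $S_\Theta\beta_0=\beta_0$, we have $P=2d$ and $\nabla P=2\nabla d$.*

*Proof.* Let $\hat\varepsilon_i=Y_i-X_i^\top\hat\beta_\Theta(Z_i)$ and $h_i=N^{-1}X_i^\top\hat M_\Theta(Z_i)^{-1}X_i$. Since $K_\Theta(z,z)=1$, the Sherman–Morrison formula shows that the leave-one-out residual is $\hat\varepsilon_i/(1-h_i)$. The normal equations in each cell give

$$\sum_i\hat\varepsilon_i^2=\sum_i\{Y_i-X_i^\top\hat\beta(Z_i)\}^2+N\|(I-\hat S_\Theta)\hat\beta\|^2_{\hat A}.$$

The decomposition therefore holds with

$$P_N=2\sum_i\hat\varepsilon_i^2h_i+\sum_i\hat\varepsilon_i^2h_i^2\frac{3-2h_i}{(1-h_i)^2}.$$

Uniformly in $i$ and $\Theta$, the quantity $h_i$ and its first two derivatives are $O_P(1)|X_i|^2/N$. Likewise, $\hat\varepsilon_i$ and its first two derivatives are $O_P(1)(|\varepsilon_i|+|X_i|)$. Because $\max_i|X_i|^2/N\to_P0$, the second sum tends to zero in $C^2$.

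The first sum is a finite combination of cellwise sample moments of $\varepsilon^2X^{\otimes2}$, $\varepsilon X^{\otimes3}$ and $X^{\otimes4}$, with coefficients smooth in $(\Theta,\hat A,\hat\beta)$. By the law of large numbers, it converges in $C^2$ to

$$P(\Theta)=2d(\Theta)+2E\big[\{X^\top(\beta_0-S_\Theta\beta_0)(Z)\}^2X^\top M_\Theta(Z)^{-1}X\big].$$

The last term and its gradient vanish where $S_\Theta\beta_0=\beta_0$. ∎

Put $\xi_N=\sqrt N(\hat\beta-\beta_0)$ and $\zeta_N=\sqrt N(\hat A-A)$. By the central limit theorem, $(\xi_N,\zeta_N)$ converges in law to a centered Gaussian pair $(\xi,\zeta)$. Its two components are independent because $E[\varepsilon\mid X,Z]=0$.

The function $F_N$ is determined by $(\xi_N,\zeta_N,P_N)$, and the arguments below apply to all of its minimizers. By Skorokhod's representation, we may therefore assume in Sections B.1–B.4 that this triple converges almost surely to $(\xi,\zeta,P)$. We argue along a fixed convergent path.

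Let $\mathcal M(\xi)$ be the set of minimizers of $\lambda\mapsto\min_{u\ge0}\mathcal C(u,\lambda)$. This profile is $2\tau\operatorname{tr}T_\lambda$ plus the squared distance from $(T_\lambda-I)\xi$ to the cone generated by the $b_s$. It is jointly continuous in $(\lambda,\xi)$, so $\mathcal M$ is compact-valued and upper hemicontinuous.

For $s\le\bar r$, define

$$\Psi_s(A,\lambda,\xi)=\langle(\partial_sS_\Theta)\beta_0,(I-S_\Theta)\xi\rangle\big|_{\Theta=(0,\lambda)},$$

regarded as a smooth function of the weights $A$ as well. At any product weights $\bar A\otimes q$,

$$\Psi_s=-\langle b_s,(I-T_\lambda)\xi\rangle. \tag{B.1}$$

**Lemma B.2.** *Let Assumptions 1–3 hold, and put $g_N=-\frac12\nabla_\theta F_N(0,\hat\lambda)$.*

1. *The sequence $(\sqrt N\hat\theta,\hat\lambda)$ is bounded, and its limit points minimize $\mathcal C$.*
2. *There is a continuous function $\psi$ such that $g_N=\sqrt N\,\Psi(\hat A,\hat\lambda,\xi_N)+\psi(\hat\lambda,\xi)+o(1)$. If $\tilde r=0$, then $g_N\to v$.*
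3. *Suppose that $g_N/a_N\to g$ along a subsequence, for scalars $a_N>0$. Along it, $N\hat\theta/a_N\to t(g)$, and eventually $\hat\theta_s=0$ for each $s$ with $(Gt(g)-g)_s>0$.*

*Proof.* We have $F_N=\|R_N\|^2_{\hat A}+P_N$, where

$$R_N(\Theta)=\sqrt N(I-\hat S_\Theta)\beta_0+(I-\hat S_\Theta)\xi_N .$$

For any weights, the smoother at $\theta=0$ fixes $\beta_0$. Smoothness therefore gives $\|(\hat S_\Theta-S_\Theta)\beta_0\|=O(|\hat A-A|\,|\theta|)$, uniformly in $\Theta$.

The function $(I-S_\Theta)\beta_0=B\theta+O(|\theta|^2)$ is free of $\lambda$ and vanishes only at $\theta=0$. By Assumption 3 and compactness, its norm is at least a constant times $|\theta|$. Since $\|R_N(\hat\Theta)\|^2_{\hat A}\le F_N(0)=O(1)$, we obtain $\hat\theta=O(N^{-1/2})$.

The same expansions give $R_N(u/\sqrt N,\lambda)\to Bu+(I-T_\lambda)\xi$. Hence $F_N(u/\sqrt N,\lambda)\to\mathcal C(u,\lambda)$ locally uniformly, which proves part 1.

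Differentiation at $(0,\hat\lambda)$ gives

$$g_{N,s}=\sqrt N\,\Psi_s(\hat A,\hat\lambda,\xi_N)+\langle(\partial_s\hat S)\xi_N,(I-\hat S)\xi_N\rangle_{\hat A}-\tfrac12\partial_sP_N .$$

The last two terms converge uniformly in $\lambda$. If $\tilde r=0$, then $\hat S_0=I$ and only the last term remains. This proves part 2.

For $\theta=O(N^{-1/2})$, we have $R_N=O(1)$ and $\partial_sR_N=\sqrt N(b_s+o(1))$, and the second derivatives of $R_N$ are $O(\sqrt N)$. The Hessian of $F_N$ in $\theta$ is thus $2N(G+o(1))$.

Put $x_N=N\hat\theta/a_N$. The constraints $\theta_s\le1$ are eventually inactive, so the optimality conditions read

$$x_N\ge0,\qquad y_N:=(G+o(1))x_N-g_N/a_N\ge0,\qquad x_N^\top y_N=0 .$$

The last equality and the positive definiteness of $G$ bound $x_N$. Every limit point satisfies the optimality conditions of (2.2), and so equals $t(g)$. Finally, $y_{N,s}>0$ forces $x_{N,s}=0$. ∎

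We call $g$ *regular with support $J$* if $t(g)_s>0$ for $s\in J$ and $(Gt(g)-g)_s>0$ for $s\notin J$. For each $J$, these vectors form an open cone. If the limit in Lemma B.2(3) is regular with support $J$, then eventually $\operatorname{supp}\hat\theta=J$.

### B.2. Proof of Theorem 2.1

Part 1 is Lemma B.2 with $a_N=1$.

For part 2, condition on the direction of $\xi$ and put $x=\|\xi\|^2$, which has a conditional density. The profile criterion has the form $xf(\lambda)+2\tau\operatorname{tr}T_\lambda$. Its minimum over $\lambda$ is concave in $x$, and hence differentiable outside a countable set.

At a point of differentiability, all minimizers have the same value of $f$, namely the derivative. They therefore have the same value of

$$\operatorname{tr}T_\lambda=\sum_y\frac{q(y)}{q(y)+\lambda(1-q(y))}.$$

This function is strictly decreasing, so $\lambda^*$ is almost surely unique. Assumption 3 then makes $u^*$ unique. The convergence follows from Lemma B.2(1) and the identity $\sqrt N(\hat\beta_\Theta-\beta_0)=\xi_N-R_N(\Theta)$. ∎

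### B.3. Proof of Theorem 2.2

Let $\mathcal G$ be the open cone of vectors $g$ that are regular with support $\operatorname{supp}w$ and satisfy $t(g)/|t(g)|_1\in\mathcal W$. It contains

$$g^\circ=Gw-(1\{w_s=0\})_s,$$

for which $t(g^\circ)=w$. By Assumption 3, there is a function $\eta^\circ$ of $\bar z$ with $-\langle b_s,\eta^\circ\rangle=g^\circ_s$ for all $s$. It is nonzero because $g^\circ\ne0$. We shall find a nonempty open set of noise values on which all limit points of a suitably scaled $g_N$ lie in $\mathcal G$.

*Step 1: Noise of product form.* Let $\xi(\bar z,y)=\eta(\bar z)f(y)$, where $f$ is real and nonconstant. Let $H$ be the set of coordinates on which $f$ depends. By (B.1),

$$\Psi_s(A,\lambda,\xi)=-\langle b_s,\eta\rangle\,\mu(\lambda),\qquad\mu(\lambda)=E_q(I-T_\lambda)f. \tag{B.2}$$

We claim that every $\lambda\in\mathcal M(\xi)$ has $\lambda_H\ne0$, and that $\sup_{\lambda\in\mathcal M(\xi)}|\lambda_H|\to0$ as $\|\eta\|\to\infty$.

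If $\lambda_H=0$, then $T_\lambda f=f$ and $u=0$ is optimal. Raising a coordinate $\lambda_j$ with $j\in H$ lowers $\operatorname{tr}T_\lambda$ to first order, while the squared norm in (2.3) grows only to second order. This proves the first claim.

For the second, note that $Bu$ does not depend on $y$. Hence

$$\mathcal C(u,\lambda)\ge\|\eta\|^2\operatorname{Var}_q\{(I-T_\lambda)f\},$$

whereas $\mathcal C(0,0)$ does not depend on $\eta$. If this variance is zero, then $(I-T_\lambda)f$ is constant. The constant is zero, since the function is nonnegative at a maximum of $f$ and nonpositive at a minimum. Then (A.1) gives $\lambda_H=0$. Compactness now proves the second claim.

*Step 2: Nonuniform $q$.* Take $f=-q$. Both $q$ and $f$ depend only on $y_H$, so $\mu$ depends only on $\lambda_H$. Expanding and symmetrizing gives

$$\mu(\lambda)=\frac12\sum_{j\in H}\lambda_j\sum_y\sum_{y'\sim_jy}\{q(y)-q(y')\}^2+O(|\lambda_H|^2). \tag{B.3}$$

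Every coefficient in the linear term is positive.

Take $\xi^\circ=R\,\eta^\circ\otimes f$ with $R$ large. By Step 1, $\mu>0$ on $\mathcal M(\xi^\circ)$. By (B.2), $\xi^\circ$ belongs to

$$\mathcal O=\{\xi:\Psi(A,\lambda,\xi)\in\mathcal G\text{ for all }\lambda\in\mathcal M(\xi)\}.$$

This set is open by upper hemicontinuity. Since $\xi$ has full support, $\Pr(\xi\in\mathcal O)>0$.

Suppose that $\xi\in\mathcal O$. Every subsequence has a further subsequence along which $\hat\lambda\to\lambda\in\mathcal M(\xi)$, and along it $g_N/\sqrt N\to\Psi(A,\lambda,\xi)\in\mathcal G$. By Lemma B.2(3), the event in part 1 holds for all large $N$. Fatou's lemma bounds the lower limit of its probability by $\Pr(\xi\in\mathcal O)$.

For part 2, take $\operatorname{supp}w=J$ and $\mathcal W=\mathbb R^{\bar r}$. Multiply the $b_s$ by positive constants, collected in a diagonal matrix $\Lambda$. The cone they generate is unchanged, and so is $\mathcal M$. The triple $(G,\Psi,t(\Psi))$ becomes $(\Lambda G\Lambda,\Lambda\Psi,\Lambda^{-1}t(\Psi))$. Thus $\mathcal O$ is unchanged, and we may take $\alpha_J=\Pr(\xi\in\mathcal O)$.

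*Step 3: Uniform $q$.* Now $T_\lambda$ is doubly stochastic, so (B.1) gives $\Psi(A,\lambda,\xi)=0$ for all $\lambda$ and $\xi$. The sampling imbalance $\zeta$ takes over the role of the population imbalance. By Lemma B.2(2),

$$g_N=\Phi(\hat\lambda,\xi,\zeta)+o(1),\qquad\Phi(\lambda,\xi,\zeta)=\partial_A\Psi(A,\lambda,\xi)[\zeta]+\psi(\lambda,\xi).$$

Let $f\ne0$ be a mean-zero function of the first irrelevant covariate, which has $c$ levels. Then $T_\lambda f=\rho f$, with $\rho=(1-\lambda_1)/\{1+(c-1)\lambda_1\}$. Take $\xi^\circ=R\,\eta^\circ\otimes f$ with $R$ large. By Step 1, $0<\lambda_1<1$ on the compact set $\mathcal M(\xi^\circ)$, so $\rho(1-\rho)$ is bounded away from zero there.

Replace $q$ by $q(1-xf)$ for small $x$. The smoothed version of $f$ becomes $T_\lambda(f-xf^2)/(1-x\rho f)$. The derivative of $\mu$ at $x=0$ is therefore

$$-(1-\rho)E_qf^2+E_qf^2-\rho^2E_qf^2=\rho(1-\rho)E_qf^2 .$$

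For $\zeta^\circ=-R'\bar A\otimes(qf)$, formula (B.2) now gives

$$\Phi(\lambda,\xi^\circ,\zeta^\circ)=R'R\,\rho(1-\rho)(E_qf^2)\,g^\circ+\psi(\lambda,\xi^\circ).$$

For large $R'$, this lies in $\mathcal G$ for all $\lambda\in\mathcal M(\xi^\circ)$. By upper hemicontinuity, the corresponding property holds on a neighborhood of $(\xi^\circ,\zeta^\circ)$.

It remains to check that $\zeta^\circ$ is in the support of $\zeta$. That support is the linear span of the centered values of $W=(XX^\top1(Z=z))_z$. It contains the differences of the conditional means $E[W\mid\tilde Z=y]=\bar A\otimes1_y$. Hence it contains $\bar A\otimes h$ for every $h$ with sum zero, and in particular $\zeta^\circ$.

The neighborhood thus has positive probability. We conclude as in Step 2, with $a_N=1$. ∎

### B.4. Proof of Theorem 2.3

Here $\tau=\sigma^2D$. Scaling $\sigma$ does not affect the events considered below, so we take $\sigma=1$.

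*Part 1.* Label the two levels so that $q_0>q_1$, and put $\eta=\xi(\cdot,1)-\xi(\cdot,0)$. Then $\sqrt{q_0q_1}\,\eta$ is standard Gaussian in the $D$-dimensional space of functions of $\bar z$. Up to a term annihilated by $I-T_\lambda$, we have $\xi=\eta\otimes1_{\{y=1\}}$. Write

$$x_0=T_\lambda(0,1)=\frac{\lambda q_1}{q_0+\lambda q_1},\qquad x_1=T_\lambda(1,0)=\frac{\lambda q_0}{q_1+\lambda q_0}.$$

Then $\mu=q_1x_1-q_0x_0$ is positive for $0<\lambda<1$ and zero at $\lambda=1$. Moreover,

$$\mathcal C(0,\lambda)=\|\eta\|^2(q_0x_0^2+q_1x_1^2)+2D(2-x_0-x_1).$$

At $\lambda=1$ the optimal $u$ is zero, and the derivative of this expression is a positive multiple of $q_0q_1\|\eta\|^2-D$. Step 1 of Section B.3 excludes $\lambda=0$. Therefore $\mathcal M(\xi)\subset(0,1)$ on the event

$$\mathcal E=\{q_0q_1\|\eta\|^2>D\},\qquad\Pr(\mathcal E)=4\alpha .$$

Let $\gamma=(-\langle b_s,\eta\rangle)_s$. It is Gaussian with covariance proportional to $G$, and its direction is independent of $\mathcal E$. It is almost surely regular, since the nonregular vectors lie in finitely many hyperplanes. By (B.2) and Lemma B.2, on $\mathcal E$ we eventually have $\operatorname{supp}\hat\theta=\operatorname{supp}t(\gamma)$.

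We compute the support probabilities as in one-sided testing [Kudô (1963)]. Full support requires $G^{-1}\gamma>0$, which has probability at most $1/2$. The support omits exactly $s$ when

$$G_{-s,-s}^{-1}\gamma_{-s}>0\quad\text{and}\quad\gamma_s-G_{s,-s}G_{-s,-s}^{-1}\gamma_{-s}<0 .$$

These two events are independent. Their joint probability is at most $1/4$, with equality when $\bar r=2$.

A strict ordering that ranks $s$ first requires one of these two supports. It therefore fails with asymptotic probability at least $\Pr(\mathcal E)/4=\alpha$. The equality for $\bar r=2$ gives the two displayed bounds.

Finally, $D\ge4$, the probability $\Pr(\chi_D^2>D)$ increases with $D$ [Chojnacki (2008)], and $\Pr(\chi^2_4>4)=3e^{-2}$.

*Part 2.* Choose an orthonormal basis of the functions of $\bar z$ that begins with the $b_s/\|b_s\|$. The coordinates $\xi_1,\dots,\xi_D$ of $\xi$ are independent standard Gaussian elements of $L^2(q)$.

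Let $\Pi$ be the projection of $L^2(q)$ onto the constants, and put $\Delta=T_\lambda-\Pi$, so that $\Delta\Pi=0$. By (B.1), $\Psi_s/\|b_s\|=E_q\Delta\xi_s$. Up to a term free of $\lambda$, the profile criterion is

$$\sum_{a\le D}\|\Delta\xi_a\|^2-2\sum_{a\le D}\{\langle(I-\Pi)\xi_a,\Delta\xi_a\rangle-\operatorname{tr}\Delta\}-\sum_{s\le\bar r}(E_q\Delta\xi_s)_+^2,$$

with norms and inner products in $L^2(q)$. The joint law of this criterion and of the $E_q\Delta\xi_s$ depends only on $(D,\bar r,q)$. We now let $D\to\infty$.

Put $W_D=D^{-1/2}\sum_a(\xi_a\xi_a^*-I)=O_P(1)$. Uniformly in $\lambda$, the criterion equals

$$(1+o_P(1))\,D\|\Delta\|_{HS}^2-2\sqrt D\operatorname{tr}\{(I-\Pi)\Delta W_D\},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. It vanishes at $\lambda=(1,\dots,1)$, so all minimizers have $\|\Delta\|_{HS}=O_P(D^{-1/2})$.

Let $x_j=1-\lambda_j$, and let $q_j$ be the $j$th marginal of $q$. The operator $\Delta$ vanishes only at $x=0$, and

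$$\Delta=\sum_jx_j\Gamma_j+O(|x|^2),\qquad\Gamma_jf(y)=q_j(y_j)\{E_q(f\mid y_j)-E_qf\}.$$

Each $\Gamma_j$ is nonzero and acts only on the main effect of $y_j$. The $\Gamma_j$ are therefore orthogonal in the Hilbert–Schmidt inner product. It follows that, uniformly over minimizers,

$$\sqrt D\,x_j=\frac{(Q_j)_+}{\|\Gamma_j\|_{HS}^2}+o_P(1),\qquad Q_j=\operatorname{tr}\{(I-\Pi)\Gamma_jW_D\}.$$

Each $Q_j$ is a centered, normalized sum of positive definite quadratic forms in the $j$th main effects of the $\xi_a$. Thus the $Q_j$ converge to independent nondegenerate centered normal variables, independent of $\xi_1,\dots,\xi_{\bar r}$. With limiting probability $1-2^{-\tilde r}$, at least one is positive.

Finally,

$$\sqrt D\,E_q\Delta\xi_s=\sum_j\sqrt D\,x_j\operatorname{Cov}_q\{q_j(y_j),\xi_s\}+o_P(1).$$

The covariances are independent centered normal variables across $(j,s)$. They are nondegenerate because no $q_j$ is uniform.

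Hence, with probability tending to $(1-2^{-\tilde r})2^{-\bar r}$, every $\lambda\in\mathcal M(\xi)$ has $\Psi_s>0$ for $s\in J$ and $\Psi_s<0$ for $s\notin J$. Since $G$ is diagonal, such a vector is regular with support $J$. Applying Lemma B.2 and Fatou's lemma for each fixed $D$ completes the proof. ∎

### B.5. Proof of Theorem 2.4

Write $b^\circ_s=L_s\beta^\circ$ for $s<r$, and define $B^\circ$ and $G^\circ$ accordingly. Under either condition, $G^\circ$ is positive definite. In both constructions below, the full matrix $G$ is positive definite for small $\delta>0$. This is Assumption 3, and Assumption 2 follows by (A.1).

*Case (a).* Choose $k$ with $\langle b_s^\circ,L_rk\rangle=-(G^\circ w)_s$ for all $s<r$. Then $n=L_rk+B^\circ w$ is orthogonal to all the $b_s^\circ$.

We may assume that $n\ne0$. Indeed, the kernel of $L_r$ consists of the functions free of $z_r$, so its rank is $pm(1-1/c_r)\ge2^{r-1}>r-1$. Its range thus contains a nonzero function orthogonal to all the $b_s^\circ$, which can be added to $L_rk$ if needed.

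In (2.2) with $g=v$, substitute $t_s=x_s/\delta$ for $s<r$ and $t_r=x_r/\delta^2$, and multiply by $\delta^2$. The criterion becomes

$$\Big\|\sum_{s<r}x_s(b_s^\circ+\delta L_sk)+x_rL_rk\Big\|^2-2\delta\sum_{s<r}v_sx_s-2v_rx_r .$$

At $\delta=0$, with $\bar x=(x_s)_{s<r}$, it equals

$$\|B^\circ(\bar x-x_rw)\|^2+x_r^2\|n\|^2-2v_rx_r .$$

This is strictly convex, with minimizer $x_r=v_r/\|n\|^2$ and $\bar x=x_rw$. The minimizer of a strictly convex quadratic over the orthant is continuous in the coefficients, which proves the claim.

*Case (b).* In a balanced design, the components $f_U$ are orthogonal, $L_sf=c\sum_{U\ni s}f_U$, and all $v_s$ equal a common $v_0$. Therefore

$$t^\top Gt=c^2\sum_U\|(\beta_0)_U\|^2\Big(\sum_{s\in U}t_s\Big)^2. \tag{B.4}$$

In particular, $G^\circ$ has nonnegative entries. Choose $\kappa>0$ so small that $y_s=1-\kappa(G^\circ w)_s/v_0$ lies in $[0,1]$ for every $s<r$. Let $k$ have only components that contain $r$, with

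$$\|k_{U\cup\{r\}}\|^2=\prod_{s\in U}y_s\prod_{s<r,\,s\notin U}(1-y_s),\qquad U\subseteq\{1,\dots,r-1\}.$$

Put $\bar t=(t_s)_{s<r}$ and $x=t_r+y^\top\bar t$. By (B.4), the criterion is

$$\bar t^\top G^\circ\bar t+c^2\delta^2\sum_{s<r}y_s(1-y_s)t_s^2-2\kappa\,w^\top G^\circ\bar t+c^2\delta^2x^2-2v_0x .$$

It is strictly convex. Its unconstrained minimizer has $x=v_0/(c\delta)^2$ and $\bar t\to\kappa w$. This point is feasible for small $\delta$, which proves the claim.

*Genericity.* The maximal minors of the map in (a) are rational functions of $(\pi,\beta^\circ)$, so one example suffices. Let $Z_r$ be independent of the other covariates, with a nonuniform law $q$. Choose $\beta^\circ$ with linearly independent $b_s^\circ$, as in Appendix A. For $k=-\eta\otimes q$, the calculation in (B.3) shows that $(\langle b_s^\circ,L_rk\rangle)_s$ is a fixed positive multiple of $(\langle b_s^\circ,\eta\rangle)_s$. The map is therefore onto. ∎

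### B.6. Proof of Theorem 2.5

In this proof, $|\cdot|$ is the unweighted Euclidean norm. The prior covariance $\mathcal K$ acts on the component indexed by $U$ as multiplication by

$$\kappa_U=\kappa\prod_{s\in U}\rho_s,\qquad\rho_s=\frac{1-\theta_s}{1+(c_s-1)\theta_s},\qquad\kappa=a\prod_s\{1+(c_s-1)\theta_s\}.$$

That component has dimension $d_U=p\prod_{s\in U}(c_s-1)$. Maximizing the marginal likelihood amounts to minimizing

$$\ell_N=\hat\beta^\top(\mathcal K+\Sigma_N)^{-1}\hat\beta+\log\det(\mathcal K+\Sigma_N),$$

where $\Sigma_N$ is a fixed multiple of the block diagonal matrix with blocks $\{N\hat A(z)\}^{-1}$.

With probability tending to one, the eigenvalues of $N\Sigma_N$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$. On this event,

$$\ell_N\ge\sum_U\Big\{\frac{|\hat\beta_U|^2}{\kappa_U+C_2/N}+d_U\log(\kappa_U+C_2/N)\Big\}-pm\log\frac{C_2}{C_1}.$$

Suppose that all components of $\beta_0$ are nonzero. Each summand is then bounded below, and diverges as $\kappa_U+C_2/N$ tends to zero or infinity. With probability tending to one, every minimizer therefore has all $\kappa_U$ in a fixed compact subset of $(0,\infty)$. There, $\ell_N$ converges uniformly in probability to

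$$\ell=\sum_U\{|(\beta_0)_U|^2/\kappa_U+d_U\log\kappa_U\}.$$

The function $\ell$ is strictly convex in $(\log\kappa,\log\rho_1,\dots,\log\rho_r)$. It thus suffices to construct a stationary point with the required coordinates. Put $x_U=|(\beta_0)_U|^2/(pm\kappa_U)$. Stationarity means that

$$\sum_Ux_U=1,\qquad\sum_{U\ni s}x_U=1-1/c_s\quad(s\le r). \tag{B.5}$$

Let $\rho_1,\dots,\rho_{r-1}$ correspond to $\theta^\circ$. We take $k_U=0$ when $r\notin U$, so that the corresponding $x_U$ are determined by $\beta^\circ$ and $\kappa$. Choose $\kappa$ so that they sum to $1/c_r$. For $s<r$, put

$$\alpha_s=\sum_{U\ni s,\ U\not\ni r}x_U\in(0,1/c_r),\qquad y_s=\frac{1-1/c_s-\alpha_s}{1-1/c_r}.$$

Since $2\le c_s\le c_r$, we have $0<y_s<1$. For $U\subseteq\{1,\dots,r-1\}$, choose

$$|k_{U\cup\{r\}}|^2=pm\,\kappa_U\,(1-1/c_r)\prod_{s\in U}y_s\prod_{s<r,\,s\notin U}(1-y_s).$$

All components of $\beta^\circ+\delta k$ are then nonzero, and (B.5) holds with $\rho_r=\delta^2$. ∎

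### B.7. Proof of Theorem 2.6

Write $t=t^*$ and $\phi=Bt$. The optimality conditions give

$$\langle b_s,\phi\rangle\ge v_s\ \text{ for all }s,\qquad\|\phi\|^2=v^\top t, \tag{B.6}$$

with equality in the first relation when $t_s>0$. In particular, $t\ne0$. The constants below do not depend on $\beta_0$.

Since $E[XX^\top\mid Z]$ is constant, each $L_s$ is self-adjoint and nonnegative for the inner product $\sum_z\pi(z)^2f(z)^\top h(z)$. This follows by the symmetrization used in (A.1). Its kernel consists of the functions free of $z_s$. By equivalence of norms, $\|b_s\|^2$ lies between two constant multiples of $V_s$.

Relabel the covariates so that $j=1$ and $t_1\ge\dots\ge t_r$. Put $\Lambda_i=\sum_{s\le i}t_sL_s$. If $t_i>0$, then $\Lambda_i\succeq t_i\sum_{s\le i}L_s$, and the two operators have the same kernel. The smallest positive eigenvalue of $\Lambda_i$ is therefore at least a constant times $t_i$. As $L_i$ vanishes on this kernel,

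$$t_i\|b_i\|\le C\|\Lambda_i\beta_0\|,\qquad\text{and hence}\qquad\|\Lambda_{i-1}\beta_0\|\le C\|\Lambda_i\beta_0\|.$$

The second inequality is trivial if $t_i=0$. Iterating gives $t_1\|b_1\|\le C\|\phi\|$. By (B.6), $\|\phi\|^2\le Ct_1$ and $\|b_s\|\|\phi\|\ge v_s$. Thus

$$\|b_1\|\le\frac{C\|\phi\|}{t_1}\le\frac C{\|\phi\|}\le C\|b_s\|,$$

which proves the general bound.

In a balanced design, put $\omega_U=\|(\beta_0)_U\|^2$ and $t_U=\sum_{i\in U}t_i$. Then $V_s=\sum_{U\ni s}\omega_U$. By (B.4) and (B.6), $\sum_{U\ni j}\omega_Ut_U\le\sum_{U\ni s}\omega_Ut_U$. Cancelling the sets that contain both indices gives, for $s\ne j$,

$$t_j\sum_{U\ni j,\,U\not\ni s}\omega_U\le\sum_{U\ni s,\,U\not\ni j}\omega_Ut_U\le(r-1)\,t_j\sum_{U\ni s,\,U\not\ni j}\omega_U .$$

Hence $V_j\le(r-1)V_s$.

No constant below one is possible, which settles sharpness for $r=2$. For $r\ge3$, take $\omega_{\{1,\dots,r-1\}}=1$, $\omega_{\{s\}}=\delta$ for $s<r$, $\omega_{\{r\}}=r-1$, and all other components zero. Then $G$ is positive definite, and

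$$t_s=\frac{v_0}{c^2(r-1+\delta)}\quad(s<r),\qquad t_r=\frac{v_0}{c^2(r-1)}.$$

The last covariate has the largest bandwidth, while $V_r/V_1=(r-1)/(1+\delta)\to r-1$ as $\delta\to0$. ∎
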